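\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,semicolon]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\abs}[1]{\lvert #1\rvert}

\title{The Rate of Every Sparsity Profile:\\
Matching Bounds for Graded Sparse Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graded sparse mechanism reads a few elements of a system strongly and
many weakly, according to weights supplied by the environment. Kozdoba and
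Mannor (2026) identified these mechanisms with the Lipschitz ball of a
matching distance and bounded their generalization gap through the sparsity
profile of the data. Under an exponential profile their upper and lower
bounds differ by a factor of two in the exponent. We determine the
worst-case gap under arbitrary bounds on the mean weight beyond the $k$
heaviest elements, $k\ge2$, for every sample size $n$ and every number of
elements $d$, up to constants that depend only on the value space. The rate
is the value of an explicit allocation problem, and it is also the minimax
risk of learning from noiseless labels. For values in an interval or a
circle, tails $e^{-\beta k}$ give
$\sqrt{\ln n}\,e^{-\sqrt{\beta\ln n}}$, which improves both earlier bounds,
and tails $k^{-\alpha}$ give $(\ln n)^{-\alpha-1/2}$. With no sparsity at
all, $d^{O(1/\varepsilon^2)}$ samples give accuracy $\varepsilon$. Finally,
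we prove a bound in the whole law of the weights, with a converse that
matches it up to an additive term.
\end{abstract}

\section{Introduction}\label{sec:intro}

An agent in a flock or a crowd responds to the agents around it in unequal
measure. Its environment gives each of them a weight, by distance or by
visibility, and one rule, indifferent to how the agents are numbered, turns
the weighted states into a response. \citet{km} call such a rule a
\emph{graded sparse mechanism}. They define the class by three axioms and
prove that it is the Lipschitz ball of a matching distance between weighted
multisets.

How many samples the class requires depends on how the weight is spread.
Let $T_k$ be the weight of a configuration outside its $k$ heaviest
elements. The generalization theorem of \citet[Thm.~4.3]{km} sorts the
configurations into shells by these tails and covers each shell at one
resolution. With a multiscale refinement it gives the right power of $n$
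for a fixed number of active elements. When the weights fade gradually it
does not give the rate. For interval values and $\E T_k\le Ae^{-\beta k}$,
their Theorem~4.5 places the worst-case gap between
\[
  c\,e^{-\sqrt{2\beta\ln n}}\qquad\text{and}\qquad
  C\,e^{-\sqrt{\beta\ln n/2}},
\]
and their Appendix~D.4 asks whether a resolution that varies with the rank
of the element improves the upper bound. We answer this question by finding
the rate for every sequence of mean tails.

\paragraph{The rate.} Suppose the value space has dimension $m$, and
describe the element of rank $j$ to relative accuracy $r_j$. The error is
then of order $\sum_jr_j\mu_{(j)}$, where $\mu_{(j)}$ is the $j$th largest
weight. We show that rank $j$ multiplies the number of descriptions by
\[
  1+\frac{1}{(r_1+\dots+r_j)\,r_j^{m}} .
\]
The partial sum measures what is saved because the elements have no labels.
The rate is the least mean error that $n$ descriptions allow. For the
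converse, we read the weights of a hard distribution off the gradient of
the count at an optimal allocation, so no regularity of the profile is
needed. Table~\ref{tab:rates} lists four consequences.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
profile & earlier upper bound & earlier lower bound & this paper, both sides\\
\midrule
$\E T_k\le Ae^{-\beta k}$ & $e^{-\sqrt{\beta\ln n/2}}$ &
 $e^{-\sqrt{2\beta\ln n}}$ & $\sqrt{\ln n}\;e^{-\sqrt{\beta\ln n}}$\\[2pt]
$\E T_k\le Ak^{-\alpha}$ & $(\ln\ln n/\ln n)^{\alpha}$ & none &
 $(\ln n)^{-\alpha-1/2}$\\[2pt]
$T_k=0$, $2\le k\le\ln n$ & $n^{-1/(2k-1)}$ & $c_k\,n^{-1/(2k-1)}$ &
 $k^{-1/2}\,n^{-1/(2k-1)}$\\[2pt]
arbitrary, $\ln n\le d$ & $1$ & none &
 $1\wedge\sqrt{\ln(ed/\ln n)/\ln n}$\\
\bottomrule
\end{tabular}
\caption{Worst-case gap on interval values, up to constants. The earlier
bounds are those of \citet{km}, the second row by optimizing their
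Theorem~4.4. In the first two rows $d$ is large enough for the profile to
be the binding constraint.}\label{tab:rates}
\end{table}

The paper contributes the following.
\textbf{(i)} \emph{The rate of a profile.} One formula bounds the gap and
the minimax risk from both sides, for every mean profile
(Theorem~\ref{thm:main}).
\textbf{(ii)} \emph{Explicit rates.} We evaluate it for exponential,
polynomial and exactly sparse profiles
(Theorems~\ref{thm:exp}--\ref{thm:sparse}).
\textbf{(iii)} \emph{The law of the weights.} We give a stratified form,
and a form in which each configuration pays the rate of its own tails, with
a converse (Theorem~\ref{thm:law}).

\section{Literature}\label{sec:lit}

\paragraph{Graded sparse mechanisms.} The class, its representation, the
tails and the reduction of the gap to a transport distance are all due to
\citet{km}, whose rates are, to our knowledge, the best previously known.
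They also suggest resolving each rank at its own scale. Their lower bounds
use small-ball estimates for weights that are fixed or confined to a small
separated region. Ours let the weights vary and place the light elements in
coinciding groups.

\paragraph{Empirical measures.} Multiscale bounds on the transport between
a law and its sample go back to \citet{dudley}; see \citet{blg} and
\citet{wb}. \citet{fg} and \citet{lei} combine them with a decomposition
along the level sets of a gauge, and Lemma~\ref{lem:chain} is a version of
that argument. \citet{lei} obtains matching rates for polynomial and
exponential ellipsoids in a Hilbert space, where the coordinates are
labelled. \citet{hjw} treat point processes, whose atoms carry no weights.
\citet{kloeckner} and \citet{cl} study spaces of probability measures, in
which two atoms at the same value merge. In the metric used here they do
not.

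\paragraph{Allocation of resolution.} Dividing a budget among coordinates
of unequal size is reverse water-filling \citep{ct}. Its geometric form is
the entropy of diagonal operators, known up to constants for every diagonal
acting on a single $\ell_p$ \citep{gks}; see \citet{fischer} for
$\ell_p\to\ell_q$. Theorem~\ref{thm:main} is a statement of this kind for
unlabelled coordinates whose sizes are themselves part of the data.

\paragraph{Unordered data.} Forgetting the order of $k$ points saves up to
$\ln k!$ in source coding \citep{vg,ksh}, and covering numbers of a
quotient give generalization bounds for invariant models
\citep{sannai,sverdlov}. Lemma~\ref{lem:laplace} is a Shannon-type lower
bound in this tradition. What we add is the size of the saving for graded
weights. Two devices in the upper bound are classical: counting partitions
by a generating function, and the strip tour of \citet{few}.

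\section{Axioms and Representation}\label{sec:rep}

This section recalls what we use from \citet{km}, for their conservative
class.

\paragraph{The class.} Let $(\cV,\rho)$ be a compact metric space of
diameter $2R>0$ and let $d\ge2$. A \emph{configuration} $(x,\mu)$ consists
of values $x\in\cV^d$ and a probability vector $\mu$ on $d$ coordinates. The
class $\cG_1$ consists of the real functions $f(x,\mu)$ that are invariant
under simultaneous permutations of $x$ and $\mu$, change by at most
$\mu_i\rho(x_i,y_i)$ when $x_i$ is replaced by $y_i$, and change by at most
$R\|\mu-\nu\|_1$ when $\mu$ is replaced by $\nu$.

\paragraph{The matching distance.} An \emph{atom} is a pair $(x,u)$ of a
value and a height $u\ge0$, and atoms of height zero are ignored. Matching
$(x,u)$ with $(y,v)$ costs
\[
  \varrho\bigl((x,u),(y,v)\bigr):=\min(u,v)\,\rho(x,y)+R\abs{u-v},
\]
and leaving $(x,u)$ unmatched costs $Ru$. For finite multisets $P,P'$ of
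atoms, $D(P,P')$ is the least cost of a partial matching. It is a metric
\citep[App.~A.2]{km}; the proof there does not use the total height. The
\emph{lift} of $(x,\mu)$ is the multiset $\{(x_i,\mu_i)\}$, and $\cM_d$ is
the set of lifts.

\begin{theorem}[{\citealp[Thm.~3.2 and App.~A]{km}}]\label{thm:rep}
The members of $\cG_1$ are exactly the $1$-Lipschitz functions on
$(\cM_d,D)$ composed with the lift. The space $(\cM_d,D)$ is compact, its
diameter is at most $2R$, and the tails $T_k:=\sum_{j>k}\mu_{(j)}$ are
continuous on it.
\end{theorem}

\paragraph{The value space.} We assume that $\cV$ has dimension $m\ge1$ in
the following sense. There are $C_\cV\ge1$ and a Borel probability measure
$\sigma$ on $\cV$ such that, for $0<t\le1$,
\begin{equation}\label{eq:dim}
  \cV\text{ has a $tR$-net of at most }C_\cV t^{-m}\text{ points},\qquad
  \sup_y\sigma\{x:\rho(x,y)\le tR\}\le C_\cV t^m .
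\end{equation}
Intervals and circles qualify with $m=1$, and cubes, spheres and tori with
their usual dimension. Upper bounds use the first condition and lower
bounds the second. We write
\[
  p:=m+1
\]
for the dimension of an atom. Unless stated otherwise, $c$, $C$ and the
constants in $\asymp$ depend only on $m$ and $C_\cV$.

\section{Complexity}\label{sec:complexity}

A \emph{design} $Q$ is a law on configurations. Let $\Gamma$ be the law of
the lift, and $\hat\Gamma_n$ the empirical law of the lifts of $n$
independent samples $Z_i\sim Q$. By Theorem~\ref{thm:rep} and
Kantorovich--Rubinstein duality, the expected generalization gap is
\[
  \Delta_n(Q):=\E\sup_{f\in\cG_1}\Bigl(\E_Qf-\frac1n\sum_{i\le n}f(Z_i)\Bigr)
  =\E\,W_1(\hat\Gamma_n,\Gamma).
\]
The minimax risk is
$\cR_n(Q):=\inf_{\hat f}\sup_{f\in\cG_1}\E\,\E_Q\abs{\hat f-f}$, where
$\hat f$ is computed from $(Z_i,f(Z_i))_{i\le n}$.

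\subsection{The rate of a profile}

\begin{definition}[Resolutions, count and rate]\label{def:rate}
A \emph{mean profile} is a sequence
$1=\tau_0\ge\tau_1\ge\dots\ge\tau_d=0$. A \emph{resolution sequence} is a
sequence $0<r_1=r_2\le r_3\le\dots\le r_d\le1$. With $S_j:=r_1+\dots+r_j$,
its \emph{count} and its \emph{error} are
\begin{align*}
  N(r)&:=r_1^{-(2m+1)}\prod_{j\ge3:\;r_j<1}\Bigl(1+\frac1{S_j\,r_j^m}\Bigr),\\
  \ell_r(\tau)&:=\sum_{j=1}^dr_j(\tau_{j-1}-\tau_j)
  =r_1+\sum_{k=2}^{d-1}(r_{k+1}-r_k)\,\tau_k .
\end{align*}
The \emph{rate} of $\tau$ at a real $n\ge1$ is
\[
  \Psi_n(\tau):=\inf\{\ell_r(\tau):N(r)\le n\},
\]
and $\Psi_n(\tau):=1$ for $n<1$.
\end{definition}

Ranks with $r_j=1$ are discarded. The first factor of $N$ pays for the two
heaviest atoms, which have two values and, because the weights sum to one,
a single free weight. If $r_j=t$ on the first $k$ ranks, then
$\prod_{j\le k}S_j=k!\,t^k$ and the count contains the full saving of the
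symmetric group. If $r_j$ grows geometrically, then $S_j$ is of order $r_j$
and there is no such saving. The rate is nondecreasing in $\tau$ and lies
in $[n^{-1/(2m+1)},1]$ for $n\ge1$.

\begin{theorem}[Generalization over the class, from both sides]\label{thm:main}
Let $n\ge1$ and let $\tau$ be any mean profile.
\begin{enumerate}
\item[(i)] Every design with $\E_QT_k\le\tau_k$ for all $k$ satisfies
\[
  \cR_n(Q)\le\Delta_n(Q)\le C\,R\,\Psi_n(\tau).
\]
\item[(ii)] There is a design with $T_k\le\tau_k$ almost surely for all $k$
such that
\[
  \Delta_n(Q)\ge\cR_n(Q)\ge c\,\tau_1\,R\,\Psi_n(\tau).
\]
\end{enumerate}
The constants do not depend on $\tau$, $n$ or $d$.
\end{theorem}

Write $\Delta_n^*(\tau)$ for the supremum of $\Delta_n(Q)$ over the designs
in (i). The rate does not involve $\tau_1$, so when only the tails with
$k\ge2$ are constrained we may take $\tau_1=1$ and obtain
\[
  \Delta^*_n(\tau)\asymp R\,\Psi_n(\tau).
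\]
The factor $\tau_1$ matters only if one element is forced to carry nearly
all the weight. Outside that case the theorem also shows that bounding the
tails in the mean is as good as bounding them at every configuration, and
that no learner improves on the uniform deviation in the worst case. The
proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsection{Three families of profiles}\label{sec:three}

In this subsection $n\ge3$, $A\ge1$ and $\alpha,\beta>0$. Formulas for
$\tau_k$ refer to $1\le k<d$. The proofs are in Appendix~\ref{app:three}.

\begin{theorem}[Exponential profiles]\label{thm:exp}
Let $\tau_k=1\wedge Ae^{-\beta k}$ and $d\ge\sqrt{2\ln n/(p\beta)}+3$. Then,
with constants depending also on $A$ and $\beta$,
\[
  \Delta^*_n(\tau)\asymp
  R\,\sqrt{\ln n}\;\exp\Bigl(-\sqrt{\frac{2\beta\ln n}{m+1}}\Bigr).
\]
The upper bound holds for every $d$. One design, with $T_k\le e^{-\beta k}$
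almost surely, attains the lower bound at all the stated $n$.
\end{theorem}

At $m=1$ the coefficient of $\sqrt{\beta\ln n}$ is $1$, strictly inside the
earlier range $[1/\sqrt2,\sqrt2]$. Resolving all ranks at one scale doubles
the logarithm of the count, and freezing the weights halves it. These are
the two ends of that range.

\begin{theorem}[Polynomial profiles]\label{thm:poly}
Let $\tau_k=1\wedge Ak^{-\alpha}$ and $d\ge\log_2n+3$. Then, with constants
depending also on $A$ and $\alpha$,
\[
  \Delta^*_n(\tau)\asymp R\,(\ln n)^{-\alpha-\frac1{m+1}} .
\]
The upper bound holds for every $d$.
\end{theorem}

The gap is of smaller order than the weight beyond rank $\ln n$. Far more
than $\ln n$ atoms are therefore being resolved, which is possible because
light atoms can be described in groups.

\begin{theorem}[A single sparsity level, uniformly in the level]\label{thm:sparse}
For $2\le k\le d$, the supremum of $\Delta_n(Q)$ over the designs with
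$T_k=0$ almost surely is, up to constants independent of $k$,
\[
  R\,k^{-\frac1{m+1}}\;n^{-\frac1{(m+1)k-1}}\quad\text{if }\ln n\ge k,
  \qquad\quad
  R\Bigl(1\wedge\frac{\ln(ek/\ln n)}{\ln n}\Bigr)^{\frac1{m+1}}
  \quad\text{if }\ln n\le k .
\]
\end{theorem}

At $k=d$ the hypothesis is empty. Every design thus has
$\Delta_n(Q)\le CR(\ln d/\ln n)^{1/(m+1)}$, and accuracy $\varepsilon R$ is
reached with $d^{\,C\varepsilon^{-(m+1)}}$ samples. For small fixed
$\varepsilon$ and $d\to\infty$, the degree of this polynomial is optimal up
to a constant factor.

\subsection{Rates from the law of the weights}

A mean profile does not distinguish a design that is always somewhat
crowded from one that is usually sparse and occasionally very crowded. The
next theorem does. The tails $T=(T_k)_{k=0}^d$ of a single configuration
form a mean profile, so $\Psi_n(T)$ is a random variable under $Q$.

\begin{theorem}[The law of the weights]\label{thm:law}
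Let $Q$ be any design and $n\ge1$.
\begin{enumerate}
\item[(i)] For every finite Borel partition of $\cM_d$ into sets of masses
$w_g>0$ and conditional mean tails $\tau^g$,
\[
  \Delta_n(Q)\le CR\sum_gw_g\,\Psi_{nw_g}(\tau^g).
\]
\item[(ii)] For every $\gamma\ge1$, with $C_\gamma$ depending also on
$\gamma$,
\[
  \Delta_n(Q)\le C_\gamma R\,\bigl(\E_Q\Psi_n(T)+e^{-\gamma\sqrt{\ln n}}\bigr).
\]
\item[(iii)] There is a design $Q'$, which can be coupled with $Q$ so that
its tails satisfy $T'_k\le T_k$ for all $k\ge2$, with
$\Delta_n(Q')\ge cR\,\E_Q\Psi_n(T)$.
\end{enumerate}
\end{theorem}

On the shells of \citet[Thm.~4.3]{km}, part (i) recovers their general
bound, up to a constant, for the trim and for every shell of two or more
atoms (Remark~\ref{rem:shells}). Parts (ii) and (iii) determine the worst
gap among the designs at least as sparse as $Q$ whenever
$\E_Q\Psi_n(T)\ge e^{-\gamma\sqrt{\ln n}}$.

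\section{Conclusions and Future Work}

The worst-case cost of learning a graded sparse mechanism under a mean
profile is the value of one allocation problem. We have not optimized the
constants, and on a given sample the matching certificate of \citet{km}
remains the way to obtain a number.

Two questions are left. The first is the rate on their selector designs,
whose weights are uniform or are Lipschitz functions of the values. Our
upper bounds apply there, but our hard designs use free weights, and their
bounds for that subclass can be smaller. The second is an analogue of
Theorem~\ref{thm:main} for their accumulative class, where the total height
of a lift is not fixed.

\appendix

\section{Proofs for Section~\ref{sec:complexity}: upper bounds}\label{app:upper}

In all the proofs we divide $\rho$ by $R$, so that $R=1$ and $\rho\le2$. A
net of a set is a subset of it. For a lift $P$ we write
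$\ell_r(P):=\ell_r(T(P))=\sum_jr_j\mu_{(j)}\in[r_1,1]$. We use three
properties of $D$.
\begin{enumerate}
\item[(D1)] $D(P_1+P_2,P_1'+P_2')\le D(P_1,P_1')+D(P_2,P_2')$, by joining
two matchings.
\item[(D2)] The total heights of $P$ and $P'$ differ by at most $D(P,P')$.
\item[(D3)] If $P$ and $P'$ have equally many atoms, some optimal matching
is a bijection, since $\varrho((x,u),(y,v))\le u+v$. In that case
$D(qP,qP')=qD(P,P')$, where $qP$ repeats each atom $q$ times. Indeed a
bijection between the repeated atoms gives $q$ times a doubly stochastic
matrix, and Birkhoff's theorem applies.
\end{enumerate}

\subsection{A code for the lift}

Extend a resolution sequence by $r_j:=1$ for $j>d$. Put $h_2:=1$, and for
$j\ge3$ put $h_j:=1/(1+S_jr_j^m)$ if $r_j<1$ and $h_j:=0$ otherwise. This
sequence is nonincreasing. Define
\[
  H(r):=\sum_{j\ge2}h_j\ge1,\qquad k=k(r):=\lceil2H(r)\rceil+1,\qquad
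  k_i:=2^ik,\qquad s_i:=r_{k_i}\quad(i\ge0).
\]
Then $3\le k\le4H(r)$. The code describes $2k$ atoms one by one and the
rest in groups. It loses a factor $e^{O(k)}$ against $N(r)$, which
Lemma~\ref{lem:coarse} recovers.

\begin{lemma}[The light ranks]\label{lem:light}
$\sum_{i\ge0:\,s_i<1}s_i^{-p}\le2k$.
\end{lemma}

\begin{proof}
Let $s_i<1$. By monotonicity $h_{k_i}\le H(r)/(k-1)\le\frac12$, so
$1\le S_{k_i}s_i^m\le k_is_i^p$ and $h_{k_i}\ge1/(2k_is_i^p)$. Hence
$s_i^{-p}\le2k_ih_{k_i}\le4\sum_{k_i/2<j\le k_i}h_j$. These ranges of $j$
are disjoint, so the sum is at most $4H(r)\le2k$.
\end{proof}

Call $r$ \emph{dyadic} if its entries are powers of two. Its
\emph{skeleton} is the list $(k;\,r_1,\dots,r_{2k};\,s_0,s_1,\dots)$. Let
$N'(r)\le N(r)$ be the count with the product restricted to $j\le2k$. It
depends only on the skeleton.

\begin{lemma}[Covering]\label{lem:code}
Fix a skeleton and $t>0$. The set of lifts $P$ with $\ell_r(P)\le t$ for
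some dyadic $r$ with this skeleton can be split into at most
$e^{C_1k}N'(r)$ sets of diameter at most $86t$, where $C_1$ depends only on
$C_\cV$.
\end{lemma}

\begin{proof}
For each power of two $s\le1$ fix an ordered $s$-net of $\cV$, of size
$V(s)\le C_\cV s^{-m}$. List the atoms $(x_j,\mu_j)$ of $P$ by decreasing
weight, and continue the list with atoms of weight zero. We assign to $P$ a
code whose format depends only on the skeleton and on $t$.

\emph{Ranks $2$ to $2k$.} Let $n_j:=\lfloor k\mu_j/t\rfloor$. Replace
$\mu_j$ by $n_jt/k$, and $x_j$ by a nearest point of the $r_j$-net, of index
$e_j\in\{0,\dots,V_j-1\}$, where $V_j:=V(r_j)$. This costs at most
$\sum_{j=2}^{2k}(r_j\mu_j+t/k)\le3t$. Within each run of ranks on which
$(n_j,r_j)$ is constant, reorder the rounded atoms so that $e_j$ is
nonincreasing. The rounded multiset is unchanged, and it is determined by
the numbers
\[
  y_j:=n_j+\log_2(1/r_j)+e_j/V_j\in V_j^{-1}\mathbb Z,\qquad2\le j\le2k .
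\]
They are nonnegative and nonincreasing, because the integer part drops at
the end of each run. Since $\sum_jr_jn_j\le k$ and $r\log_2(1/r)\le1$, we
have $\sum_jr_jy_j\le5k$. Put $y_{2k+1}:=0$. Summation by parts and
$S_j-r_1\ge S_j/2$ give
\[
  \sum_{j=2}^{2k}\tfrac12S_j\,(y_j-y_{j+1})\le5k .
\]
Given $y_{j+1}$, the sum of $e^{-S_j(y_j-y_{j+1})/2}$ over the points
$y_j\ge y_{j+1}$ of $V_j^{-1}\mathbb Z$ is at most
$(1-e^{-S_j/(2V_j)})^{-1}\le1+2V_j/S_j$. Summing over $y_2,y_3,\dots$ in
turn, the number of possible sequences $y$ is at most
\begin{equation}\label{eq:head}
  e^{5k}\prod_{j=2}^{2k}\Bigl(1+\frac{2V_j}{S_j}\Bigr)
  \le e^{Ck}\,r_1^{m}N'(r).
\end{equation}
Here we used that the factor at $j=2$ is at most $Cr_1^{-p}$, and that a
factor with $r_j=1$ is at most $C$.

\emph{The scales of the blocks.} For $i\ge0$, block $i$ consists of the
$g_i:=k_{i+1}$ ranks in $(k_{i+1},k_{i+2}]$. Its weights are at most
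$\mu_{k_{i+1}}$. Since
$k_is_i\mu_{k_{i+1}}\le\sum_{k_i<j\le k_{i+1}}r_j\mu_j$,
\begin{equation}\label{eq:blocks}
  \sum_{i\ge0}g_is_i\mu_{k_{i+1}}\le2t .
\end{equation}
Delete the blocks with $s_i=1$, at cost at most $2t$. At most $2k$ blocks
remain, by Lemma~\ref{lem:light}. For each of them record
$\zeta_i:=\lfloor kg_is_i\mu_{k_{i+1}}/t\rfloor+1$ and put
$U_i:=\zeta_it/(kg_is_i)>\mu_{k_{i+1}}$. By \eqref{eq:blocks} the positive
integers $\zeta_i$ sum to at most $4k$. They have at most $2^{4k}$ joint
values, and $\sum_ig_is_iU_i\le4t$.

\emph{Inside a block.} Omit the index $i$. Round each height down to a
multiple of $sU$ and each value to the $s$-net, at cost at most $2gsU$. The
atoms now lie on $Y:=V(s)/s$ sites. Order the sites by value and then by
increasing height. The path through them in this order has $\varrho$-length
at most $2V(s)U$, since each column and each passage to the next column
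costs at most $U$. Sort the atoms along the path and cut the list into
groups of $q:=\lceil g/Y\rceil$, the last possibly shorter. Move every atom
to the site of the first atom of its group. In each group at most
$q-1\le g/Y$ atoms move, and different groups use disjoint edges of the
path. The cost is at most $(g/Y)\,2V(s)U=2gsU$. The result is determined by
a nondecreasing list of $\lceil g/q\rceil\le Y$ sites, and there are at most
$4^Y$ such lists. Over all blocks the cost is at most $16t$. The number of
outcomes is at most $2^{4k}4^{2C_\cV k}$, by Lemma~\ref{lem:light} and
$Y\le C_\cV s^{-p}$.

\emph{The heaviest atom.} Record a nearest point to $x_1$ in the $r_1$-net,
one of at most $C_\cV r_1^{-m}$. With \eqref{eq:head}, the number of codes
is at most $e^{C_1k}N'(r)$.

The code determines a multiset within $3t+2t+16t=21t$ of $P$ with its
heaviest atom removed. If $P$ and $P'$ share a code, these remainders are
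within $42t$ of each other. Both lifts have total height one, so
$\abs{\mu_1-\mu_1'}\le42t$ by (D2). Also
$\min(\mu_1,\mu_1')\rho(x_1,x_1')\le2r_1\mu_1\le2t$. Now (D1) gives
$D(P,P')\le86t$.
\end{proof}

\begin{lemma}[Coarsening]\label{lem:coarse}
Let $r$ be a resolution sequence, $M\ge1$ and $r_1\le t\le1/M$. There is a
dyadic resolution sequence $r'$ with
\[
  r'_1\ge t,\qquad\ell_{r'}\le2M(\ell_r+t),\qquad
  N(r')\le N(r)\,(r_1/t)^3\,M^{-k(r')/4}.
\]
\end{lemma}

\begin{proof}
Let $r'_j$ be the least power of two that is at least
$1\wedge M(r_j\vee t)$. The first two claims follow. The first factor of
the count is divided by at least $(Mt/r_1)^{2m+1}\ge(t/r_1)^3M^{h_2'}$. Let
$j\ge3$ with $r_j'<1$. Then $r_i'\ge Mr_i$ for all $i\le j$, so with
$a:=1/(S_j'(r_j')^m)$ the $j$th factor is divided by at least
\[
  \frac{1+Ma}{1+a}=(1-h_j')+Mh_j'\ge M^{h_j'},
\]
by the inequality of the means. The remaining factors of $N(r)$ are at
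least one. Finally $H(r')\ge k(r')/4$.
\end{proof}

\subsection{From coverings to the gap}

Let $\mathcal F$ be the set of $1$-Lipschitz functions on $\cM_d$ bounded by
one. The diameter is at most two, so
$W_1(\hat\Gamma_n,\Gamma)=\sup_{F\in\mathcal F}\int F\,d(\Gamma-\hat\Gamma_n)$.

\begin{lemma}[Chaining along level sets]\label{lem:chain}
Let $\ell:\cM_d\to[0,1]$ be Borel, $E$ a Borel set of mass $w=\Gamma(E)$,
$0<\varepsilon\le1$ and $a\ge1$. Suppose that for every
$t\in[\varepsilon,1]$ the set $\{\ell\le t\}$ has an $at$-net of at most
$nw(\varepsilon/t)^3$ points. Then
\[
  \E\sup_{F\in\mathcal F}\int_EF\,d(\Gamma-\hat\Gamma_n)
  \le12a\Bigl(w\varepsilon+\int_E\ell\,d\Gamma\Bigr).
\]
\end{lemma}

\begin{proof}
Let $t_i:=1\wedge2^i\varepsilon$ for $0\le i\le I$, where $I$ is the first
index with $t_I=1$, and let $X_i$ be the net at $t_i$. For $i<I$ give each
$z\in X_i$ a parent $z^+\in X_{i+1}$ within $2at_i$ of it. For a lift $P$
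let $i(P)$ be the first index with $\ell(P)\le t_i$, so that
$t_{i(P)}\le\varepsilon+2\ell(P)$. Let $\pi(P)$ be the first nearest point
to $P$ in $X_{i(P)}$, and follow the parents of $\pi(P)$ up to level $I$.
Let $E_{i,z}$ be the set of $P\in E$ whose chain passes through $z$ at level
$i$. For fixed $i$ these Borel sets are disjoint. On $E$,
\[
  F(P)=\bigl[F(P)-F(\pi(P))\bigr]
  +\sum_{i\le I}\sum_{z\in X_i}c_{i,z}\,\mathbf 1_{E_{i,z}}(P),
\]
where $c_{i,z}:=F(z)-F(z^+)$ for $i<I$ and $c_{I,z}:=F(z)$. Thus
$\abs{c_{i,z}}\le2at_i$. The bracket is at most $a(\varepsilon+2\ell(P))$ in
absolute value and contributes at most
$2a\int_E(\varepsilon+2\ell)\,d\Gamma$. By the binomial variance and
Cauchy--Schwarz,
\[
  \sum_{z\in X_i}\E\abs{(\Gamma-\hat\Gamma_n)(E_{i,z})}
  \le\sqrt{w\abs{X_i}/n}\le w\,(\varepsilon/t_i)^{3/2}.
\]
The double sum therefore contributes at most
$2aw\varepsilon\sum_i(\varepsilon/t_i)^{1/2}\le10aw\varepsilon$.
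\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:law}(i) and~\ref{thm:main}(i)]
We bound the supremum over $\mathcal F$ separately on each set $E$ of the
partition. Let $w$ be its mass and $\tau$ its conditional mean tails. If
$nw<1$, its contribution is at most $2w=2w\Psi_{nw}(\tau)$. Otherwise take
any $r$ with $N(r)\le nw$, put $M:=e^{4C_1}$, and let $t\in[r_1,1]$. If
$Mt\le1$, Lemma~\ref{lem:coarse} gives
$\{\ell_r\le t\}\subseteq\{\ell_{r'}\le4Mt\}$. By Lemma~\ref{lem:code} the
set $\{\ell_r\le t\}$ then has a $344Mt$-net of size at most
\[
  e^{C_1k(r')}N(r')\le N(r)(r_1/t)^3\le nw(r_1/t)^3 .
\]
If $Mt>1$, one point is such a net, and $N(r)(r_1/t)^3\ge1$.
Lemma~\ref{lem:chain} with $\varepsilon=r_1\le\ell_r$ bounds the
contribution of $E$ by $C\int_E\ell_r\,d\Gamma=Cw\,\ell_r(\tau)$. Taking the
infimum over $r$ proves Theorem~\ref{thm:law}(i).

The trivial partition and the monotonicity of $\Psi_n$ give the bound on
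$\Delta_n$ in Theorem~\ref{thm:main}(i). The nearest-neighbor rule in $D$
errs at $P$ by at most the distance from $P$ to the sample. Every coupling
of $\Gamma$ with $\hat\Gamma_n$ moves $P$ at least that far, so
$\cR_n(Q)\le\Delta_n(Q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}(ii)]
Put $\varepsilon:=e^{-\gamma\sqrt{\ln n}}$ and $\psi(P):=\Psi_n(T(P))$. This
function is an infimum of continuous functions, hence Borel. We may assume
that $n$ is large in terms of $\gamma$, and in particular that
$n\varepsilon^3\ge1$. By Lemma~\ref{lem:chain} it suffices to find, for each
$t\in[\varepsilon,1]$, a $C_\gamma t$-net of $\{\psi\le t\}$ with at most
$n\varepsilon^3$ points. Let $M=M(\gamma)\ge1$ be fixed below. If $2Mt>1$,
one point suffices, so assume $2Mt\le1$.

If $\psi(P)\le t$, there is $r$ with $N(r)\le n$ and
$r_1\le\ell_r(P)\le2t$. Lemma~\ref{lem:coarse} at $2t$ gives a dyadic $r'$
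with $r'_1\ge\varepsilon$, $\ell_{r'}(P)\le8Mt$ and, for $k=k(r')$,
\[
  N'(r')\le\min\bigl\{nM^{-k/4},\,(2\varepsilon^{-p})^{2k}\bigr\}.
\]
The second bound uses only $r_1'\ge\varepsilon$. By Lemma~\ref{lem:light},
$s'_i=1$ for $i\ge2k$. Given $k$, the skeleton is therefore determined by
$r'_1,\dots,r'_{2k},s'_2,\dots,s'_{2k+1}$, a nondecreasing list of $4k$
powers of two in $[\varepsilon,1]$. There are at most $2^{4k}/\varepsilon$
such lists. Applying Lemma~\ref{lem:code} to each skeleton that occurs gives
a $688Mt$-net of size at most
\[
  \varepsilon^{-1}\sum_{k\ge3}e^{C_2k}
  \min\bigl\{nM^{-k/4},\,(2\varepsilon^{-p})^{2k}\bigr\},
  \qquad C_2:=C_1+4\ln2 .
\]
Split the sum at $k_*:=\sqrt{\ln n}/(4p\gamma)$. Since
$\varepsilon^{-2pk_*}=\sqrt n$, the terms with $k\le k_*$ contribute at most
$\sqrt n\,e^{C_\gamma\sqrt{\ln n}}$, which is below $n\varepsilon^3/2$ for
large $n$. Choose $M$ with $e^{C_2}M^{-1/4}\le\frac14e^{-16p\gamma^2}$. Since
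$e^{-16p\gamma^2k_*}=\varepsilon^4$, the other terms contribute at most
$n\varepsilon^3\sum_{k\ge3}4^{-k}\le n\varepsilon^3/2$.
\end{proof}

\begin{remark}[The shells]\label{rem:shells}
Let $k\ge2$ and $e(k):=pk-1$. The sequence equal to $t$ on the first $k$
ranks and to one afterwards has count at most $(2/t)^{e(k)}$ and error at
most $t+\tau_k$. Hence $\Psi_y(\tau)\le1\wedge(\tau_k+2y^{-1/e(k)})$.
Separating the cases $y\ge t^{-e(k)}$ and $y<t^{-e(k)}$ gives, for all
$t>0$,
\[
  w\,\Psi_{nw}(\tau)\le w\,(\tau_k+2t)+\sqrt{w\,t^{-e(k)}/n}\,.
\]
On a shell of mass $w$ on which $T_k\le Ct$, these are the resolution and
fluctuation terms of \citet[Thm.~4.3]{km} with their general stratum count.
The bound $\Psi\le1$ gives their trim.
\end{remark}

\section{Lower bounds for every profile}\label{app:lower}

\subsection{Layers of random atoms}

\begin{lemma}[Separated layers]\label{lem:layers}
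Let $\theta>1$, and let $I_0,I_1,\dots$ be intervals of heights with
$\inf I_i\ge\theta\sup I_{i+1}$. If $P=\sum_iP_i$ and $P'=\sum_iP_i'$, where
$P_i$ and $P_i'$ have their heights in $I_i$, then
$\sum_iD(P_i,P_i')\le\frac{\theta+1}{\theta-1}\,D(P,P')$.
\end{lemma}

\begin{proof}
In an optimal matching, a pair from different layers has heights
$u\ge\theta v$ and costs at least $u-v\ge\frac{\theta-1}{\theta+1}(u+v)$.
Leaving both atoms unmatched costs $u+v$. Doing so for all such pairs leaves
a partial matching inside each layer.
\end{proof}

\begin{lemma}[One layer]\label{lem:laplace}
Let $f_1\ge\dots\ge f_b>0$ and $v_1,\dots,v_b>0$. Take $x_j\sim\sigma$ and
$\xi_j$ uniform on $[0,1]$, all independent, and let $P$ consist of the
atoms $(x_j,u_j)$ with $u_j:=f_j+\sum_{i\ge j}v_i\xi_i$. For every $P'$ with
$b$ atoms and every $z>0$,
\[
  \E\,e^{-zD(P,P')}\le\prod_{j=1}^b\frac{C}{z^p\,v_j\,f_j^m}.
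\]
\end{lemma}

We call $f_j$ the \emph{floors} and $v_j$ the \emph{steps} of the layer.

\begin{proof}
Since $\rho\le2$, we have $3\varrho((x,u),(y,v))\ge u\rho(x,y)+\abs{u-v}$.
By (D3), with $\pi$ ranging over the permutations,
\[
  e^{-zD(P,P')}\le\sum_\pi\prod_j
  e^{-zf_j\rho(x_j,x'_{\pi(j)})/3}\;e^{-z\abs{u_j-u'_{\pi(j)}}/3}.
\]
By \eqref{eq:dim},
$\int e^{-a\rho(x,y)}\,d\sigma(x)\le\int_0^\infty ae^{-at}C_\cV t^m\,dt
\le Ca^{-m}$ for $a>0$. Integrating out the values thus gives the factor
$\prod_jC(zf_j)^{-m}$. The vector $u$ is a triangular affine image of $\xi$.
Its density is at most $\prod_jv_j^{-1}$ and vanishes outside the chamber
$\{u_1\ge\dots\ge u_b\}$. The permuted chambers tile $\R^b$, so
\[
  \sum_\pi\int_{u_1\ge\dots\ge u_b}\prod_je^{-z\abs{u_j-u'_{\pi(j)}}/3}\,du
  =\int_{\R^b}\prod_je^{-z\abs{u_j-u'_j}/3}\,du=(6/z)^b.\qedhere
\]
\end{proof}

\subsection{A packing from the optimal allocation}

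\begin{proposition}[Packing]\label{prop:pack}
For every mean profile $\tau$ with $\tau_1>0$ and every integer $n\ge1$
there are $2n$ configurations, each with $T_l\le\tau_l$ for all $l$, whose
lifts are pairwise at distance greater than $c\,\tau_1\Psi_n(\tau)$.
\end{proposition}

\begin{proof}
\emph{The allocation.} Put $\varepsilon:=\Psi_n(\tau)/3$, and let $K$ be the
least index in $\{2,\dots,d\}$ with $\tau_K\le\varepsilon$. Consider the
polytope
\[
  \Pi:=\Bigl\{r\in\R^K:\ 0\le r_1=r_2\le\dots\le r_K\le1,\ \
  \sum_{j\le K}r_j(\tau_{j-1}-\tau_j)\le\varepsilon\Bigr\}
\]
and the smooth function on $(0,\infty)^K$
\[
  \bar N(r):=\frac{2}{r_1^m\,S_2\,r_2^m}
  \prod_{j=3}^K\Bigl(1+\frac1{S_jr_j^m}\Bigr).
\]
The constant vector $\varepsilon$ lies in $\Pi$, and
$\bar N(r)\ge r_1^{-(2m+1)}$ on $\Pi$. So $\bar N$ attains its minimum over
$\Pi$ at a point $r$ with $r_1>0$, which we now fix. Extended by ones, $r$
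is a resolution sequence with error at most
$\varepsilon+\tau_K<\Psi_n(\tau)$ and count at most $\bar N(r)$. Hence
\begin{equation}\label{eq:big}
  \bar N(r)>n .
\end{equation}

\emph{The weights.} In this proof put $h_1:=h_2:=1$ and
$h_j:=1/(1+S_jr_j^m)$ for $3\le j\le K$. Then
\[
  g_j:=-\frac{\partial\ln\bar N}{\partial r_j}
  =\frac{mh_j}{r_j}+\sum_{i=j\vee2}^K\frac{h_i}{S_i},
  \qquad G:=\sum_{j\le K}r_jg_j\le p\sum_{j\le K}h_j .
\]
Both $h_j$ and $g_j$ are nonincreasing. Since $r$ is a minimizer over a
convex set, $\sum_jg_jr_j'\le G$ for every $r'\in\Pi$. Apply this to the
constant vector $\varepsilon$, and for $2\le l<K$ to the vector
$r'_j=(\varepsilon/\tau_l)\mathbf 1\{j>l\}$, which lies in $\Pi$ because
$\tau_l>\varepsilon$. With $\lambda:=\tau_1\varepsilon/(4G)$ and
$a_j:=\lambda g_j$ we obtain
\begin{equation}\label{eq:dual}
  \sum_{j\le K}a_j\le\frac{\tau_1}4,\qquad
  \sum_{l<j\le K}a_j\le\tau_l\quad(l\ge1).
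\end{equation}
In particular $\lambda/r_1\le a_1\le1$. We construct a random configuration
in which coordinate $j$ has weight at most $a_j$ for $2\le j\le K$, later
coordinates have weight zero, and coordinate $1$ takes the rest. By
\eqref{eq:dual} it has $T_l\le\tau_l$ for all $l$ and $\mu_1\ge\frac34$. It
consists of the following independent layers.

\emph{The heavy layers.} Coordinate $1$, with $x_1\sim\sigma$, is a layer by
itself. Only its value is drawn independently, and only its value is used
below. Let $k\ge2$ be the last index with $h_k\ge\frac12$, so that
\begin{equation}\label{eq:split}
  S_jr_j^m\le1\quad(3\le j\le k),\qquad
  1<S_jr_j^m\le jr_j^p\quad(k<j\le K).
\end{equation}
Coordinates $2,\dots,k$ form a layer as in Lemma~\ref{lem:laplace}, with
floors $\lambda/(2r_j)$ and steps $\lambda/(2S_j)$. Since $m\ge1$ and
$h_i\ge\frac12$ for $i\le k$, coordinate $j$ has height in
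$[\lambda/(2r_k),\,a_j]$.

\emph{The light layers.} Let $k_i:=2^ik$. For each $i\ge1$ with $k_i\le K$
put
\[
  s_i:=r_{k_i},\qquad b_i:=\lfloor s_i^{-p}\rfloor,\qquad
  q_i:=\lfloor k_{i-1}/b_i\rfloor,\qquad
  U_i:=\frac{\lambda}{4k_is_i^{p+1}} .
\]
By \eqref{eq:split}, $1\le s_i^{-p}\le r_{k+1}^{-p}<k+1$. Hence
$1\le b_i\le k$, $s_i^{-p}\le2b_i$ and $q_i\ge k_i/(4b_i)$. Draw $b_i$ atoms
as in Lemma~\ref{lem:laplace}, with all floors $U_i$ and all steps
$U_i/(2b_i)$, and repeat each of them $q_i$ times. Place the resulting atoms
on coordinates in $(k_{i-1},k_i]$. Coordinates left unused have weight zero.
The heights lie in $[U_i,\frac32U_i]$, and they are admissible because for
$j\le k_i$
\[
  a_j\ge\frac{\lambda h_{k_i}}{s_i}\ge\frac{\lambda}{2k_is_i^{p+1}}=2U_i .
\]
Moreover $U_{i+1}\le U_i/2$, and $U_1\le\lambda/(4r_k)$ by \eqref{eq:split}.
All the layers, including coordinate $1$, are therefore separated as in
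Lemma~\ref{lem:layers} with $\theta=\frac43$, for which the constant is $7$.

\emph{The number of independent atoms.} Put $B:=k+\sum_ib_i$. If $j\le K$
and $k_{i+1}<j\le k_{i+2}$ with $i\ge1$, then $S_jr_j^m\ge k_is_i^p$, and
there are at most $2k_i$ such $j$. Using \eqref{eq:split} for $k<j\le4k$,
\[
  \sum_{k<j\le K}\frac1{S_jr_j^m}\le3k+2\sum_is_i^{-p}\le4B-k .
\]
Consequently $\sum_jh_j\le4B$ and $G\le4pB$. In $\bar N(r)$ use $1+y\le2y$
for the factors with $3\le j\le k$, and $1+y\le e^y$ for the later ones.
With \eqref{eq:big} this gives
\begin{equation}\label{eq:volume}
  r_1^m\prod_{j=2}^kS_jr_j^m\le\frac{2^ke^{4B}}{\bar N(r)}\le\frac{e^{5B}}n .
\end{equation}

\emph{Small balls.} Let $P$ be the random lift and $P'$ any fixed
realization of it. Put $z:=M/\lambda$ with $M\ge1$. In the first layer the
distance is at least $\frac34\rho(x_1,x_1')$, and
$\E e^{-3z\rho(x_1,x_1')/4}\le Cz^{-m}\le Cr_1^m/M$ because $\lambda\le r_1$.
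For the second layer Lemma~\ref{lem:laplace} gives the bound
$\prod_{j=2}^k(CS_jr_j^m/M)$. For light layer $i$ we have
$zq_iU_i\ge M/(16b_is_i^{p+1})\ge M/(16s_i)$, so (D3) and
Lemma~\ref{lem:laplace} at $zq_i$ give the bound
\[
  \Bigl(\frac{Cb_i}{(zq_iU_i)^p}\Bigr)^{b_i}\le\Bigl(\frac CM\Bigr)^{b_i}.
\]
By Lemma~\ref{lem:layers}, independence and \eqref{eq:volume},
\[
  \E\,e^{-7zD(P,P')}\le\Bigl(\frac CM\Bigr)^B\frac{e^{5B}}n
  \le\frac{e^{-2B}}n
\]
once $M$ is a large enough constant. Markov's inequality now gives
\[
  \Pr\bigl(D(P,P')\le\eta\bigr)\le\frac{e^{-B}}n\le\frac1{2n},\qquad
  \eta:=\frac{B}{7z}=\frac{B\tau_1\varepsilon}{28MG}
  \ge\frac{\tau_1\varepsilon}{112\,pM}.
\]
Fewer than $2n$ such balls cannot contain all the realizations, so we can
choose $2n$ realizations in turn, each farther than $\eta$ from the earlier
ones.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
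If $\tau_1=0$, any design with a single atom serves. Otherwise let $Q_\tau$
be uniform on the $2n$ configurations of Proposition~\ref{prop:pack}, with
separation $\eta=c\tau_1\Psi_n(\tau)$. Every assignment of the values
$\pm\eta/2$ to their lifts is $1$-Lipschitz. By McShane's extension and
Theorem~\ref{thm:rep} it comes from a member of $\cG_1$. Draw the signs
independently and uniformly. At least $n$ of the configurations are absent
from the sample. Given the labelled sample their signs are still uniform, so
any prediction has mean absolute error at least $\eta/2$ at each of them.
Thus $\cR_n(Q_\tau)\ge\eta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}(iii)]
Let $\Gamma_\tau$ be the lifted law of $Q_\tau$. A ball of radius $\eta/2$
contains at most one of its atoms. So for every set $X$ of at most $n$
lifts,
\begin{equation}\label{eq:quant}
  \int D(P,X)\,d\Gamma_\tau(P)\ge\eta/4\ge c\,\tau_1\Psi_n(\tau).
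\end{equation}
Draw a configuration from $Q$. Put $\tau_0=\tau_1=1$, and for $k\ge2$ let
$\tau_k$ be $T_k$ rounded down to a power of two, with zero left unchanged.
This mean profile takes countably many values, and
$\Psi_n(\tau)\ge\frac12\Psi_n(T)$. Now draw a configuration from $Q_\tau$,
and let $Q'$ be its unconditional law. The construction is the required
coupling. Averaging \eqref{eq:quant} over $\tau$ shows that the mean
distance under $Q'$ to any $n$ lifts is at least $c\,\E_Q\Psi_n(T)$. This
bounds the transport to every empirical measure from below.
\end{proof}

\section{Proofs for Section~\ref{sec:three}}\label{app:three}

In the first two proofs the constants may depend on the parameters of the
profile. Resolution sequences are given for all $j\ge2$, completed by
$r_1:=r_2$, and restricted to $j\le d$. In their upper bounds we may take
$n$ large, since $\Psi_n\le1$.

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
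Put $y:=\sqrt{2\ln n/(p\beta)}$. The claimed rate is of order
$ye^{-\beta y}$.

\emph{Upper bound.} For an integer $K\ge2$ let
$r_j:=1\wedge e^{-\beta(K-j)}$. Then
\[
  \ell_r(\tau)\le r_2+\sum_{k=2}^{K-1}r_{k+1}Ae^{-\beta k}\le CKe^{-\beta K}.
\]
Since $S_j\ge r_j$, we have $N(r)\le r_2^{-p}\prod_{j=2}^K2r_j^{-p}$, and so
$\ln N(r)\le\frac12p\beta(K+C')^2$ for a constant $C'$. Take
$K:=\lfloor y-C'\rfloor$ and apply Theorem~\ref{thm:main}(i).

\emph{Lower bound.} Let $a:=(1-e^{-\beta})/2$. Draw all values from
$\sigma$, and for $2\le j\le d$ draw $\mu_j$ uniformly from
$[ae^{-\beta j},\,ae^{-\beta(j-1/2)}]$, all independently. Coordinate $1$
takes the remaining weight. Then $T_k\le\frac12e^{-\beta k}$ for $k\ge1$,
and $\mu_1\ge\frac12$. The single coordinates are layers separated with
$\theta=e^{\beta/2}$. Let $\Lambda:=(\theta+1)/(\theta-1)$,
$K:=\lceil y\rceil+2\le d$ and $z:=Me^{\beta K}$. In Lemma~\ref{lem:layers}
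keep only the layers $2,\dots,K$, and apply Lemma~\ref{lem:laplace} with
$b=1$ to each. For every realization $P'$ and a large constant $M$,
\[
  \E\,e^{-\Lambda zD(P,P')}\le\prod_{j=2}^K\frac{C}{M^p}\,e^{-p\beta(K-j)}
  \le e^{-2(K-1)}e^{-p\beta(K-2)^2/2}\le\frac{e^{-2(K-1)}}n .
\]
The ball of radius $\eta:=(K-1)/(\Lambda z)$ about $P'$ thus has mass at
most $1/(2n)$. So has any ball of radius $\eta/2$, wherever its center lies.
At least half of the mass is then farther than $\eta/2$ from the sample, and
$W_1(\hat\Gamma_n,\Gamma)\ge\eta/4\ge cye^{-\beta y}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Here $\tau_1=1$, so by Theorem~\ref{thm:main} it suffices to estimate
$\Psi_n(\tau)$.

\emph{Upper bound.} Let $\phi(y):=\min(y^{2\alpha},y^{\alpha/2})$, and for
$K\ge2$ let $r_j:=1\wedge K^{-1/p}\phi(j/K)$. Grouping the ranks dyadically,
\[
  \ell_r(\tau)\le r_2+\sum_{i\ge1}A2^{-i\alpha}r_{2^{i+1}}
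  \le CK^{-\alpha-1/p}\sum_{i\ge1}(2^i/K)^{-\alpha}\phi(2^i/K)
  \le CK^{-\alpha-1/p}.
\]
Also $S_j\ge\frac j2r_{\lceil j/2\rceil}\ge cjr_j$. Comparing the sum with
the integral of a decreasing function,
\[
  \ln N(r)\le C\ln K+K\int_0^\infty
  \ln\Bigl(1+\frac{C}{y\,\phi(y)^p}\Bigr)dy\le C'K .
\]
Take $K:=(\ln n)/C'$.

\emph{Lower bound.} Let $K:=\lceil\log_2n\rceil+2\le d$. If
$r_K\le K^{-1/p}$, then $r_j<1$ and $S_jr_j^m\le1$ for all $j\le K$, so
$N(r)>2^{K-2}\ge n$. Every $r$ with $N(r)\le n$ therefore has
$\ell_r(\tau)\ge r_K\tau_{K-1}\ge K^{-\alpha-1/p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
The profile is $\tau_j=\mathbf 1\{j<k\}$, so $\tau_1=1$ and
$\ell_r(\tau)=r_k$. Given $r_k=t<1$, the count is least when $r_j=t$ for
$j\le k$ and $r_j=1$ afterwards. With $z:=t^{-p}$ it equals
\[
  F(z):=z^{2-1/p}\prod_{j=3}^k\Bigl(1+\frac zj\Bigr).
\]
Hence $\Psi_n(\tau)=z_n^{-1/p}$, where $z_n=1$ if $n\le F(1)$ and $F(z_n)=n$
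otherwise. From $(k/e)^k\le k!\le k^{k-1}$,
\begin{equation}\label{eq:F}
  F(z)\ge(z/k)^{k-1/p}\quad(z\ge1),\qquad
  F(z)\le(C'z/k)^{k-1/p}\quad(z\ge k).
\end{equation}
For $k=2$ the theorem follows from $F(z)=z^{2-1/p}$, so let $k\ge3$. For
$1\le z\le k$,
\begin{equation}\label{eq:F2}
  \ln F(z)\asymp z\ln(ek/z).
\end{equation}
Indeed, in $\sum_{j=1}^k\ln(1+z/j)$ the terms with $j\le z$ have a sum of
order $z$, and each later term is of order $z/j$. The terms $j=1,2$ are each
at most three times the term $j=3$, and $0\le\ln z\le z$.

Let $\ln n\le k$. We claim that $z_n\asymp1\vee\bigl(\ln n/\ln(ek/\ln n)\bigr)$.
If $z_n=1$, then $\ln n\le C\ln(ek)$ by \eqref{eq:F2}, and the right side is
bounded. If $1<z_n\le k$, then $\ln n\asymp z_n\ln(ek/z_n)$, whence
$\ln(ek/\ln n)\asymp\ln(ek/z_n)$, and the claim follows. If $z_n>k$, then
$\ln n\asymp k$ by \eqref{eq:F2} and $z_n\le Ck$ by \eqref{eq:F}.

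Let $\ln n\ge k$ and $\bar z:=k\,n^{p/(pk-1)}$. By \eqref{eq:F},
$z_n\le\bar z$, and $z_n\ge\bar z/C'$ whenever $\bar z\ge C'k$. In the
remaining case $z_n\ge z_{e^k}\ge ck\ge c\bar z/C'$, by the preceding claim.
Thus $z_n\asymp\bar z$, and Theorem~\ref{thm:main} completes the proof.
\end{proof}

\end{document}
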